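# A fourth-root law for estimating many non-linear quantum properties from single copies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Observable-driven randomized measurements estimate one value $\mathrm{Tr}(O\rho^2)$ from $O(\sqrt d)$ single copies of a $d$-dimensional state, but $M$ observables cost $M$ times as much. We determine how far this overhead can be reduced for worst-case lists of known observables of operator norm at most one. Let $M\le d^{1-\alpha}$ for a fixed $\alpha>0$, and let the additive error be a constant that is sufficiently small in terms of $\alpha$. Then the optimal sample complexity of adaptive single-copy protocols is $\sqrt d\,M^{1/4}+M$, up to logarithmic factors. Without adaptivity it is $\sqrt{dM}$. At an error of order $1/\log^2 d$, both laws, capped at $d$, hold for all polynomially bounded $M$. Our protocol estimates a few linear combinations of the observables and then tests in parallel which remainders are negligible. It uses general measurements, and we do not claim efficient circuits. The lower bounds come from a stability estimate for the posterior of a Gaussian spike.

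## I. Introduction

The quantity $\mathrm{Tr}(O\rho^2)$ underlies virtual cooling [2], virtual distillation [3], and diagnostics of mixed-state phases [4]. These applications rarely concern one observable. They ask for a list of correlators or order parameters, often on devices that hold only one copy of $\rho$ at a time.

The cost of one observable is well understood. Du, Tang, Elben, Roth, Eisert, and Liu [1] introduced the observable-driven randomized measurement (ORM) protocol, which needs $O(\sqrt d)$ copies at constant error. This matches the lower bounds of Refs. [5, 6]. For purity, the optimal dependence on the error is also known [7].

Much less is known for $M$ observables. ORM tailors its measurement to $O$, so it must be repeated $M$ times, a drawback recorded in Table I of Ref. [1]. Classical shadows [8], the braiding protocol of Ref. [1], and collision-based estimation [9] reuse their data, but their guarantees require order $d$ copies when $\mathrm{Tr}(O^2)$ is of order $d$. The lower bound for *linear* shadow tomography [10] does not transfer, because its hard states have purity $O(1/d)$. To our knowledge, the best worst-case bounds at constant error were $\Omega(\sqrt d)$ and $\tilde O(\min\{M\sqrt d,d\})$.

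In this work, we show that the optimal overhead is the *fourth root* of $M$, up to logarithms, for $M\le d^{2/3}$ and sufficiently small constant error. Beyond this point the cost is linear in $M$, under the conditions of Table I. For example, any $\sqrt d$ bounded observables can be estimated from $\tilde O(d^{5/8})$ copies, where the earlier guarantees gave $\tilde O(d)$. The exponent $5/8$ is optimal, and without adaptivity the optimal exponent is $3/4$.

| Protocol | Sample complexity | Matching lower bound |
|---|---|---|
| Repeated ORM [1] | $\tilde O(M\sqrt d)$ | For constant $M$ |
| Observable-independent [8, 9] | $\tilde O(d)$ | Suboptimal in this range |
| Non-adaptive (this work) | $\tilde O(\sqrt{dM})$ | All non-adaptive single-copy protocols |
| Adaptive (this work) | $\tilde O(\sqrt d\,M^{1/4}+M)$ | All single-copy protocols |

*Table I. Worst-case cost for $M\le d^{1-\alpha}$ observables of norm at most one, at a constant error that is sufficiently small in terms of $\alpha>0$.*

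The closest techniques are those of Liu [11], who determined the single-copy cost of one value $\mathrm{Tr}(O\rho^t)$ for fixed $t$. From that work we take the idea of building later measurements from the outcomes of a uniform measurement. We also follow it in using Gaussian spikes and in controlling the accumulated sum of outcome projectors through a posterior covariance bound. Collision estimators go back to Refs. [12]. Screening observables by a squared quantity is familiar from two-copy Pauli shadow tomography [13]. The new ingredients are a single-copy screen for many observables at once, a decomposition that makes it apply to arbitrary lists, and an estimate of how the posterior changes with the spike's covariance.

Section II fixes the model, and Section III presents the protocol. Section IV states the lower bounds. Section V gives applications, and Section VI lists what remains open. The longer proofs are in the appendices.

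## II. Revisit: Estimating non-linear properties from single copies

We are given Hermitian matrices $O_1,\dots,O_M$ with $\|O_i\|_\infty\le1$, and we write
$$g_i=\mathrm{Tr}(O_i\rho^2).$$
The task is to estimate all $g_i$ within error $\varepsilon<1$, with probability at least $2/3$, for every state $\rho$.

A single-copy protocol applies an arbitrary POVM to each copy and keeps only classical information. The POVM may depend on the list, on a random seed, and on earlier outcomes. The protocol is *non-adaptive* if its POVMs do not depend on earlier outcomes. Let $N_{\rm ad}$ and $N_{\rm na}$ be the least numbers of copies that suffice for every list, with and without adaptivity.

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$. Tildes hide powers of $\log(2dM/\varepsilon)$. The symbol $\|\cdot\|_2$ denotes the Euclidean or Hilbert–Schmidt norm, and $\mathcal{CN}(0,\Sigma)$ is the centered complex Gaussian law with covariance $\Sigma$.

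Randomized measurements detect $\rho^2$ through collisions. For $u\sim\mathcal{CN}(0,I/d)$,
$$\mathbb E\,[(u^\dagger Au)(u^\dagger Bu)]=\frac{\mathrm{Tr}A\,\mathrm{Tr}B+\mathrm{Tr}(AB)}{d^2}.\tag{1}$$
A measurement with about $d$ such outcome vectors produces about $N^2/d$ collisions on $N$ copies, which explains the scale $\sqrt d$. We will also use the classical-shadow bound from Appendix A of Ref. [1]:
$$N_{\rm ad}\le N_{\rm na}=\tilde O(d/\varepsilon+1/\varepsilon^2).\tag{2}$$

## III. Screened randomized measurement protocol

### A. Estimating linear combinations

Our first step is to assign a different observable to each measurement outcome, so that $m$ observables share the same collisions.

**Lemma 1 (Shared collisions).** *Given $m$ observables of norm at most one and an integer $N\ge1$, a non-adaptive protocol using $O(N)$ copies returns an unbiased estimator $\hat g$ of $g\in\mathbb R^m$ such that, for every $c\in\mathbb R^m$,*
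$$\mathrm{Var}(c\cdot\hat g)\lesssim m\|c\|_2^2\Big(\frac d{N^2}+\frac1N\Big).$$

The proof is in Appendix B.1. Taking medians coordinate by coordinate gives
$$N_{\rm na}=\tilde O\big(\sqrt{dM}/\varepsilon+M/\varepsilon^2\big).\tag{3}$$
The lemma gives more for a rank-$k$ projector $\Pi$ on $\mathbb R^m$. Its $i$th row has squared norm $\Pi_{ii}$, and these numbers sum to $k$. Most coordinates of $\Pi g$ can therefore be estimated at the cost (3) with $k$ in place of $M$.

### B. Screening nearly orthogonal observables

What remains is $g_i-(\Pi g)_i=\mathrm{Tr}(L_i\rho^2)$, where $L_i=\sum_j(I-\Pi)_{ij}O_j$. Define
$$b_i=\mathrm{Tr}(L_i^2\rho),\qquad q_i=\mathrm{Tr}(L_i\rho L_i\rho).$$
Cauchy–Schwarz, applied to $\rho^{1/2}L_i\rho^{1/2}$ and $\rho$, gives
$$|\mathrm{Tr}(L_i\rho^2)|\le\sqrt{q_i}.\tag{4}$$
A small $q_i$ thus certifies that the remainder can be ignored.

The $q_i$ can be measured in parallel. The outcome $v$ of a uniform measurement is slightly aligned with $\rho$, and $q_i$ appears as an excess probability of finding a later copy in the direction $L_iv$. If the $L_i$ are nearly orthogonal as matrices, these directions fit into one POVM.

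**Lemma 2 (Parallel screening).** *Let $L_1,\dots,L_m$ be Hermitian with $\sum_iL_i^2\preceq mI$. Suppose that the matrix $(\mathrm{Tr}(L_iL_j)/d)_{ij}$ has norm at most $\lambda\le m$. For $0<\xi,\delta<1/2$, a two-stage protocol using*
$$\tilde O\big(\sqrt{d\lambda}/\xi+m/\xi^2\big)$$
*copies returns $\hat b_i,\hat q_i$ that are all within $\xi(1+b_i)$ of $b_i,q_i$, with probability at least $1-\delta$. Here the tilde hides powers of $\log(dm/\xi\delta)$.*

The proof is in Appendix B.2. Screening is useful only if many observables pass. The next lemma ensures this through a condition that is linear in $\rho$.

**Lemma 3 (Most remainders are small).** *If the matrix $(\mathrm{Re}\,\mathrm{Tr}(\rho L_iL_j))_{ij}$ has trace at most $m$ and norm at most $\gamma m$, then $\sum_iq_i\le4\sqrt\gamma\,m$.*

*Proof.* Write $\rho=\sum_ap_a|a\rangle\langle a|$. Let $z_{ab}=(\langle a|L_i|b\rangle)_i$ and $w_{ab}=\|z_{ab}\|_2^2=w_{ba}$. The trace condition says $\sum_{ab}p_aw_{ab}\le m$. The norm condition says $\sum_{ab}p_a|c\cdot z_{ab}|^2\le\gamma m\|c\|_2^2$ for real $c$. Taking $c=\mathrm{Re}\,z_{ab}$ and $c=\mathrm{Im}\,z_{ab}$ gives $p_aw_{ab}\le2\gamma m$.

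Now $\sum_iq_i=\sum_{ab}p_ap_bw_{ab}$. Pairs with $\min(p_a,p_b)\le\sqrt\gamma$ contribute at most $2\sqrt\gamma\,m$. The other pairs involve at most $1/\sqrt\gamma$ values of $a$, and each value contributes at most $2\gamma m$. ∎

### C. Estimating general observables

We choose $\Pi$ so that the remainders satisfy both lemmas.

---

**Protocol 1: Screened randomized measurement**

**Input:** the list, the error $\varepsilon$, and copies of $\rho$.
**Output:** estimates of all $g_i$.

Set $\gamma=10^{-6}\varepsilon^4$. Repeat the following round until no observable remains, at most $\lfloor\log_2M\rfloor+1$ times.

1. Relabel the remaining observables as $O_1,\dots,O_m$. Set $\lambda=\varepsilon\sqrt m$, and compute $G_{ij}=\mathrm{Tr}(O_iO_j)/d$.
2. Obtain a real symmetric estimate $\hat\Gamma$ of the matrix $\Gamma_{ij}=\mathrm{Re}\,\mathrm{Tr}(\rho O_iO_j)$, with $\|\hat\Gamma-\Gamma\|_\infty\le\gamma m$.
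3. Take the eigenvectors of $G$ with eigenvalue above $\lambda$, together with the top $\min\{m,\lceil1/\gamma\rceil\}$ eigenvectors of $\hat\Gamma$. Let $\Pi$ project onto their span. Set $k=\mathrm{rank}\,\Pi$ and $L_i=\sum_j(I-\Pi)_{ij}O_j$.
4. Using Lemma 1, estimate $(\Pi g)_i$ within $\varepsilon/2$ for every $i$ with $\Pi_{ii}\le8k/m$.
5. Apply Lemma 2 with $\xi=\varepsilon^2/200$.
6. For every $i$ with $\Pi_{ii}\le8k/m$, $\hat b_i\le9$, and $\hat q_i\le\varepsilon^2/8$, output the estimate from step 4 and remove $O_i$.

---

**Theorem 1 (Estimating many general observables).** *For all $d$, $M$, and $0<\varepsilon<1$, Protocol 1 gives*
$$N_{\rm ad}=\tilde O\left(\frac{\sqrt d\,M^{1/4}}{\varepsilon^{3/2}}+\frac{\sqrt d}{\varepsilon^3}+\frac M{\varepsilon^8}\right).$$

The proof is in Appendix B.3. The fourth root comes from balancing two costs. At most $m/\lambda$ eigenvalues of $G$ exceed $\lambda$, so step 4 costs about $\sqrt{dm/\lambda}/\varepsilon$. Step 5 costs about $\sqrt{d\lambda}/\varepsilon^2$.

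## IV. Optimality of the protocol

The same balance constrains every single-copy protocol. Below, $c>0$ and $d_0$ are universal constants.

**Theorem 2 (Fourth-root lower bound).** *For $d\ge d_0$, $M\ge1$, and $0<\varepsilon\le c$,*
$$N_{\rm ad}\ge c\,\min\left\{\frac{\sqrt d\,M^{1/4}}{\varepsilon^{3/2}},\ \frac{\sqrt{dM}}\varepsilon,\ d^{2/3}\right\}.$$

The hard observables are combinations of about $\min\{M,\sqrt M/\varepsilon\}$ random matrices, with coefficient vectors taken from mutually unbiased bases. Their linear dependence matters, since orthogonal lists are easier (Section V). The hard state contains a random vector whose covariance is tilted toward one unknown member of the list.

Independent random observables give two further bounds.

**Theorem 3 (Long lists and non-adaptive protocols).** *Let $d\ge d_0$, $M\ge2$, $1/\log_2d\le\eta\le1/3$, and $0<\varepsilon\le c\eta^2$. Then, with only powers of $\log d$ hidden,*
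$$N_{\rm ad}=\tilde\Omega\big(\min\{M/\varepsilon^2,\ d^{1-\eta}\}\big),\qquad N_{\rm na}=\tilde\Omega\big(\min\{\sqrt{dM}/\varepsilon,\ d^{1-\eta}\}\big).$$

Both theorems are proved in Appendix C.

**Corollary 1 (Optimal sample complexity).** *Let $d\ge d_0$ and $M\ge2$.*

*(a) Fix $0<\eta\le1/3$ and a constant $\varepsilon\le c\eta^2$. For $M\le d^{1-2\eta}$,*
$$N_{\rm ad}=\tilde\Theta(\sqrt d\,M^{1/4}+M),\qquad N_{\rm na}=\tilde\Theta(\sqrt{dM}).$$

*(b) For $\varepsilon=c/\log_2^2d$ and $M\le\mathrm{poly}(d)$,*
$$N_{\rm ad}=\tilde\Theta(\min\{\sqrt d\,M^{1/4}+M,\ d\}),\qquad N_{\rm na}=\tilde\Theta(\min\{\sqrt{dM},\ d\}).$$

*(c) For $\varepsilon\le c$ and $\varepsilon^{-6}\le M\le\varepsilon^9d^{2/3}$,*
$$N_{\rm ad}=\tilde\Theta(\sqrt d\,M^{1/4}\varepsilon^{-3/2}).$$

*Proof.* The upper bounds are Theorem 1 and Eqs. (2) and (3). For the adaptive lower bounds in (a) and (b), use Theorem 2 when $M\le d^{2/3}$ and Theorem 3 otherwise. Theorem 3 also gives the non-adaptive bounds. In (b) we take $\eta=1/\log_2d$. In the range (c), the first term is the largest in Theorem 1 and the smallest in Theorem 2. ∎

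## V. Applications

**Virtual cooling.** Suppose that $\mathrm{Tr}(\rho^2)\ge\mu$ for a known constant $\mu>0$. Add the identity to the list and run Protocol 1 with error $\mu\varepsilon/4$. This gives all $M$ expectation values in the state $\rho^2/\mathrm{Tr}(\rho^2)$ within $\varepsilon$. At constant $\varepsilon$ it uses $\tilde O(\sqrt d\,M^{1/4}+M)$ copies and $O(\log M)$ rounds of adaptivity.

**Orthogonal observables.** If $\mathrm{Tr}(O_iO_j)=0$ for $i\ne j$, then $G\preceq I$. We may then set $\lambda=1$, so that $k\le\lceil1/\gamma\rceil$. Equation (5) below gives a cost of $\tilde O(\sqrt d/\varepsilon^3+M/\varepsilon^8)$. At constant error, $\sqrt d$ orthogonal observables therefore cost no more than one run of ORM, up to logarithms.

## VI. Summary and outlook

In the range of Corollary 1(a), the overhead $M$ of repeated ORM falls to $\sqrt M$ without adaptivity and to $M^{1/4}+M/\sqrt d$ with it. Neither can be improved by more than logarithmic factors. For one moment $\mathrm{Tr}(\rho^t)$ at constant additive error, adaptivity first helps at $t=4$ [11]. For many observables it already gives a polynomial gain at $t=2$.

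Three questions remain. First, we have not determined the dependence on $\varepsilon$ for all parameters, and we do not claim that the last two terms of Theorem 1 are optimal in $\varepsilon$. Second, our lower bounds reach $\tilde\Omega(d)$ only when the error decreases as $1/\log^2d$. Third, it would be useful to know which physical lists admit efficient circuits for the screening measurement.

## Appendix A: Preliminaries

**Fact 1 (Matrix concentration [14]).** For a centered random $d_1\times d_2$ matrix $Z$, let $s^2=\max\{\|\mathbb EZZ^\dagger\|_\infty,\|\mathbb EZ^\dagger Z\|_\infty\}$.

- (a) If $Z$ is Gaussian, then $\Pr[\|Z\|_\infty\ge x]\le(d_1+d_2)e^{-x^2/2s^2}$.
- (b) If $Z$ is a sum of independent centered matrices of norm at most $r$, the same bound holds with $s^2+rx/3$ in place of $s^2$.
- (c) Independent positive semidefinite $d\times d$ matrices $H_j$ of norm at most $r$ satisfy $\mathbb E\|\sum_jH_j\|_\infty\le2\|\sum_j\mathbb EH_j\|_\infty+r\log d$.

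**Fact 2 (Poincaré inequality and Gaussian concentration [15, 16]).** A density proportional to $e^{-U}$ with $\nabla^2U\succeq aI$, $a>0$, satisfies $\mathrm{Var}\,F\le a^{-1}\mathbb E\|\nabla F\|_2^2$. An $L$-Lipschitz function of independent standard Gaussians satisfies $\mathrm{Var}\,F\le L^2$ and $\Pr[F\ge\mathbb EF+x]\le e^{-x^2/2L^2}$.

**Fact 3 (Real mutually unbiased bases [17]).** If $k$ is a power of four, then $\mathbb R^k$ has $\lceil k/2\rceil$ orthonormal bases such that $(x\cdot x')^2=1/k$ for vectors from different bases.

**Fact 4 (Relative entropy of point processes [18]).** Let two marked point processes have history-dependent intensities $\bar f,f\in[1/2,2]$, relative to $\nu(dv)\,d\tau$ for the same history-dependent probability measure $\nu$. Stop both at a bounded stopping time $\tau_*$. The likelihood-ratio formula gives, for their laws $\mathbb Q$ and $\mathbb P$,
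$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\mathbb E_{\mathbb Q}\int_0^{\tau_*}\!\!\int\big[\bar f\log(\bar f/f)-\bar f+f\big]\,d\nu\,d\tau.$$
The integrand is at most $(\bar f-f)^2/f$.

We also use the median method. If each of $m$ estimates is accurate with probability at least $3/4$, their medians over $O(\log(2m/\delta))$ independent runs are all accurate with probability at least $1-\delta$.

## Appendix B: Additional analysis of the protocol

### 1. Proof of Lemma 1

We may assume $N\le d$. For larger $N$, average $\lceil N/d\rceil$ independent runs with parameter $d$.

For $x\in[d]$, independently draw $u_x\sim\mathcal{CN}(0,I/d)$ and a uniform label $j_x\in[m]$. Put $u_x^\pm=(I\pm O_{j_x})u_x$. Let $\Lambda$ be the norm of the sum of $uu^\dagger$ over these $3d$ vectors. The effects $uu^\dagger/\Lambda$, together with one remainder effect, form a POVM.

Measure two batches of $N$ copies. Let $n_x$ count the outcome $u_x$ in the first batch, and let $n_x^\pm$ count $u_x^\pm$ in the second. Set
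$$z_j=\frac{md\Lambda^2}{4N^2}\sum_{x:\,j_x=j}n_x(n_x^+-n_x^-).$$

Write $r_x=u_x^\dagger\rho u_x$, define $r_x^\pm$ likewise, and let $w_x=mc_{j_x}$. Given the vectors and labels, $c\cdot z$ has mean
$$\frac d4\sum_xw_xr_x(r_x^+-r_x^-).$$
Since $r_x^+-r_x^-=2u_x^\dagger(O_{j_x}\rho+\rho O_{j_x})u_x$, Eq. (1) gives $\mathbb Ez_j=\mathrm{Tr}(O_j\rho)+g_j$.

Put $R_x=r_x+r_x^++r_x^-$. Conditionally on the labels, every fixed moment of $dR_x$ and of $\Lambda$ is bounded by a universal constant. The first is a nonnegative Gaussian quadratic form of mean at most $5$. For the second, each of the three families of vectors forms a matrix $U$ with independent columns of covariance at most $4I/d$. A union bound over $1/4$-nets of two unit spheres gives $\Pr[\|U\|_\infty>y]\le9^{4d}e^{-dy^2/16}$.

Given the vectors and labels, $c\cdot z$ is the average of a kernel $K(a,a')$ over the $N^2$ pairs of outcomes from the two batches. Only pairs that share an outcome are correlated. The conditional variance is therefore at most
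$$\frac{\mathbb EK^2}{N^2}+\frac{\mathbb E(\mathbb E[K|a])^2+\mathbb E(\mathbb E[K|a'])^2}N\le d^2\sum_xw_x^2\Big(\frac{\Lambda^2R_x^2}{N^2}+\frac{2\Lambda R_x^3}N\Big).$$
By the moment bounds and $\mathbb Ew_x^2=m\|c\|_2^2$, its expectation is $O(m\|c\|_2^2(d/N^2+1/N))$. The conditional mean is a sum of $d$ independent terms and has variance $O(m\|c\|_2^2/d)$. This is within the claimed bound because $N\le d$.

It remains to subtract the linear term. On each of $N$ further copies, measure a uniformly chosen $O_j$ and record the vector $m\,y\,e_j$, where $y$ is the outcome. The average is unbiased for $(\mathrm{Tr}(O_j\rho))_j$ and has variance at most $m\|c\|_2^2/N$ in direction $c$. Subtracting it from $z$ gives $\hat g$. ∎

### 2. Proof of Lemma 2

Let $H_i=L_i\rho L_i\succeq0$. For $\sigma\in\{\rho,I/d\}$, put $a_i=\mathrm{Tr}H_i+\mathrm{Tr}(H_i\sigma)\le2b_i$. The two choices give $b_i+q_i$ and $(1+1/d)b_i$. It suffices to estimate each within $\xi(1+b_i)/2$.

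Apply the uniform POVM to $t$ copies of $\sigma$. Each outcome $v_s$ is a unit vector with density $d\langle v|\sigma|v\rangle\le d$ relative to Haar measure. The second and third Haar moments give
$$\mathbb E\,vv^\dagger=\frac{I+\sigma}{d+1},\qquad\mathbb E\langle v|H_i|v\rangle^2\le\frac{6b_i^2}{(d+1)^2}.$$
With $\ell=\log(2dmt)$ and a large constant $C$, define
$$E_i=\frac1\Lambda\sum_{s=1}^tL_iv_sv_s^\dagger L_i,\qquad\Lambda=C\ell^2\Big(\lambda+\frac{mt}d\Big).$$

We claim that $\sum_iE_i\preceq I$ with probability at least $0.99$. Let $Z(v)$ be the matrix with columns $L_1v,\dots,L_mv$, so that $\Lambda\sum_iE_i=\sum_sZ(v_s)Z(v_s)^\dagger$. For $u\sim\mathcal{CN}(0,I/d)$, the hypotheses give
$$\mathbb EZ(u)Z(u)^\dagger\preceq(m/d)I,\qquad\mathbb EZ(u)^\dagger Z(u)\preceq\lambda I.$$
The direction of $u$ is Haar distributed and independent of its length, and $\|u\|_2^2\ge1/2$ with probability bounded below. By Fact 1(a), the density bound, and a union bound, we have $\|Z(v_s)\|_\infty^2\lesssim\ell(\lambda+m/d)$ for all $s$ with probability $0.995$. Also $\mathbb EZ(v_s)Z(v_s)^\dagger\preceq(2m/d)I$. Replace the summands that violate the norm bound by zero, and apply Fact 1(c) and Markov's inequality. This proves the claim.

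If $\sum_iE_i\not\preceq I$, return arbitrary values for this run. Otherwise complete the $E_i$ to a POVM and measure $t$ fresh copies of $\rho$. Let $n_i$ count outcome $i$, and set $\hat a_i=(d+1)\Lambda n_i/t^2$.

Given the $v_s$, this estimator has mean $\tilde a_i=\frac{d+1}t\sum_s\langle v_s|H_i|v_s\rangle$ and variance at most $(d+1)\Lambda\tilde a_i/t^2$. Moreover, $\mathbb E\tilde a_i=a_i$ and $\mathrm{Var}\,\tilde a_i\le6b_i^2/t$. Hence
$$\mathbb E\big[(\hat a_i-a_i)^2\,\mathbf 1\{\textstyle\sum_jE_j\preceq I\}\big]\le\dfrac{6b_i^2}t+\dfrac{2(d+1)\Lambda b_i}{t^2}.$$
This is at most $\xi^2(1+b_i)^2/40$ for some $t=\tilde O(\sqrt{d\lambda}/\xi+m/\xi^2)$. Each estimate is then accurate with probability at least $0.89$, and the median method finishes the proof. ∎

### 3. Proof of Theorem 1

Give each of steps 2, 4, and 5 failure probability $\delta=1/(10\log_2M+20)$ in each round, conditionally on earlier success. The total failure probability is below $1/3$.

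*Step 2.* For each copy, choose $(i,j)$ uniformly and measure $(O_iO_j+O_jO_i)/2$. If the outcome is $y\in[-1,1]$, record $m^2y\,e_ie_j^T$. This matrix has mean $\Gamma$, norm at most $m^2$, and variance parameter at most $m^3$. By Fact 1(b), the symmetrized average over $O(m\gamma^{-2}\log(2m/\delta))$ copies has the required accuracy.

*Step 3.* The matrices $G$ and $\Gamma$ are positive semidefinite with trace at most $m$. Thus $k\le\min\{m,\ m/\lambda+\lceil1/\gamma\rceil\}$. By Weyl's inequality, every unselected eigenvalue of $\hat\Gamma$ is at most $2\gamma m$. Writing $\Pi^\perp=I-\Pi$, we obtain
$$\Pi^\perp G\Pi^\perp\preceq\lambda I,\qquad\Pi^\perp\Gamma\Pi^\perp\preceq3\gamma mI,\qquad\sum_iL_i^2=\sum_{j,l}\Pi^\perp_{jl}O_jO_l\preceq\sum_jO_j^2\preceq mI.$$
The first two matrices are the Gram matrices of the $L_i$ in Lemmas 2 and 3. Both lemmas therefore apply, and
$$\sum_ib_i\le m,\qquad\sum_iq_i\le4\sqrt{3\gamma}\,m\le\varepsilon^2m/128.$$

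*Step 4.* If $\Pi_{ii}\le8k/m$, Lemma 1 gives $\mathrm{Var}(\Pi\hat g)_i\lesssim k(d/N^2+1/N)$. With medians, $\tilde O(\sqrt{dk}/\varepsilon+k/\varepsilon^2)$ copies suffice.

*Correctness.* If $O_i$ is removed, then $b_i\le9+\xi(1+b_i)$, so $b_i\le10$. Hence $q_i\le\varepsilon^2/8+11\xi\le\varepsilon^2/4$. By Eq. (4), the output is within $\varepsilon$ of $g_i$.

*Progress.* By Markov's inequality, each of the conditions $\Pi_{ii}\le8k/m$, $b_i\le8$, and $q_i\le\varepsilon^2/16$ fails for at most $m/8$ indices. An index satisfying all three has $\hat b_i\le8+9\xi\le9$ and $\hat q_i\le\varepsilon^2/16+9\xi\le\varepsilon^2/8$. Each round thus removes at least $5m/8$ observables, and the list is empty within the allotted rounds.

*Cost.* One round uses
$$\tilde O\Big(\frac m{\gamma^2}+\frac{\sqrt{dk}}\varepsilon+\frac{\sqrt{d\lambda}}{\varepsilon^2}\Big)\tag{5}$$
copies, since $m/\gamma^2$ dominates $k/\varepsilon^2$ and $m/\xi^2$. Substituting the values of $\gamma$ and $\lambda$ and the bound on $k$ proves the theorem. ∎

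## Appendix C: Lower-bound analysis

Throughout, $d$ is large, $1/\log_2d\le\eta\le1/3$, and the protocol uses $N\le d^{1-\eta}$ copies. A protocol using fewer than $N$ copies can be padded. Set
$$\Lambda=2/\eta,\qquad\beta=1/20,\qquad p=\beta/\Lambda\le1/120,\qquad\theta=C_1\varepsilon/p^2,$$
where $C_1$ is a large constant. The assumption $\varepsilon\le c\eta^2$ ensures $\theta\le1/2$.

We may assume $M\le d$ and $\varepsilon\ge d^{-1/2}$. Indeed, the complexities are monotone in $M$ and $1/\varepsilon$, and at either boundary each minimum in Theorems 2 and 3 equals its last entry.

### 1. Hard ensembles and their posteriors

For a covariance $I/2\preceq\Sigma\preceq3I/2$, draw $h\sim\mathcal{CN}(0,\Sigma)$ once and let
$$R=\frac{I-p\Sigma+p\,hh^\dagger}d,\qquad\rho=\frac R{\mathrm{Tr}R}.$$
Then $R\succ0$, and $\mathbb ER=I/d$ for every $\Sigma$.

Refining a POVM to rank one can only help the protocol. Each measurement is then described by a probability measure $\nu$ on unit vectors that is *isotropic*, meaning $\int vv^\dagger d\nu=I/d$. Its outcome has density $d\langle v|\rho|v\rangle$ relative to $\nu$. For Hermitian $H$,
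$$\int\langle v|H|v\rangle^2d\nu\le\int\|Hv\|_2^2\,d\nu=\|H\|_2^2/d.\tag{6}$$

To cancel the normalization of $\rho$, let the copies arrive at the times of a Poisson process of rate $\mathrm{Tr}R$. The protocol ignores these times. Its *record* at time $\tau$ is $\omega=(V,\tau)$, where $V$ has the outcomes $v_1,\dots,v_t$ as columns. Call a record *admissible* if
$$t<N,\qquad\tau\le200N,\qquad\|VV^\dagger\|_\infty\le\Lambda.$$
Stop at the time $\tau_*$ when the record ceases to be admissible. Let $\mathbb P_\Sigma$ be the law of the stopped history, including the seed and the arrival times, averaged over $h$.

Given $h$, a history has likelihood $e^{-\tau\mathrm{Tr}R}\prod_sd\langle v_s|R|v_s\rangle$, however the measurements were chosen. The posterior of $h$ is therefore the Gaussian law with covariance
$$T=(\Sigma^{-1}+\kappa I)^{-1},\qquad\kappa=p\tau/d\le2N/d,$$
reweighted by
$$\prod_s\big(1-p\langle v_s|\Sigma|v_s\rangle+p|v_s^\dagger h|^2\big).\tag{7}$$
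Under $\mathbb P_\Sigma$, the next outcome has intensity
$$1+p\langle v|D_\Sigma^\omega|v\rangle,\qquad\text{where }D_\Sigma^\omega=\mathbb E[hh^\dagger\mid\omega]-\Sigma.$$

**Lemma 4 (Stability of the posterior).** *Fix an admissible record and put $X=V/\sqrt\Lambda$. Then $\|D_\Sigma\|_\infty\le9$. Let $\Sigma'$ be another covariance in the same range, with corresponding matrix $T'$, and let $\Delta=\Sigma-\Sigma'$. Then*
$$D_\Sigma-D_{\Sigma'}=\Delta BT'+T'B\Delta+\Delta B\Delta+\mathcal E,\qquad\|\mathcal E\|_2\lesssim\|X^\dagger\Delta X\|_2+\kappa\|\Delta\|_2.\tag{8}$$
*Here $B=XW'X^\dagger$ for a Hermitian $W'$ of norm at most $4$ that does not depend on $\Sigma$. In particular,*
$$\|D_\Sigma-D_{\Sigma'}\|_2\lesssim\|\Delta X\|_2+\kappa\|\Delta\|_2.\tag{9}$$
*For fixed $t$ and $\Sigma$, the map $(V,\tau)\mapsto D_\Sigma$ is $O(1)$-Lipschitz on admissible records, in Hilbert–Schmidt norm.*

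*Proof.* Introduce independent noise $w\sim\mathcal{CN}(0,I_t)$. Set
$$y=X^\dagger h+w,\qquad a_s=1-\beta-\beta(X^\dagger\Sigma X)_{ss}\ge1/2.$$
The weight (7) equals $\mathbb E_w\prod_s(a_s+\beta|y_s|^2)$. Hence the posterior is the $h$-marginal of the Gaussian pair $(h,y)$, with $h\sim\mathcal{CN}(0,T)$, reweighted by a function of $y$ alone.

Before reweighting, $y$ has covariance $S=I+X^\dagger TX$, and $I\preceq S\preceq5I/2$. Also $h-TXS^{-1}y$ is independent of $y$, so reweighting does not affect it. Let $Q$ be the reweighted mean of $yy^\dagger$, and put $K=S^{-1}$. Then
$$D_\Sigma=T-\Sigma+TXWX^\dagger T,\qquad W=KQK-K.\tag{10}$$

The reweighted density of $y$ is proportional to $e^{-U}$, with
$$U(y)=y^\dagger Ky-\sum_s\log(a_s+\beta|y_s|^2).$$
It is even, and its real Hessian is at least $(4/5-4\beta)I\succeq I/2$. Fact 2 gives $Q\preceq4I$. Thus $\|W\|_\infty\le4$ and $-\Sigma\preceq D_\Sigma\preceq9I$. Fact 2 also gives $\mathrm{Var}(y^\dagger Hy)\le32\|H\|_2^2$ for Hermitian $H$.

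Now vary $(K,a)$ along a line segment in the convex set $2I/5\preceq K\preceq I$, $a_s\ge1/2$. Differentiation gives
$$\mathrm{Tr}(H\dot Q)=-\mathrm{Cov}(y^\dagger Hy,\dot U),\qquad\dot U=y^\dagger\dot Ky-\sum_s\frac{\dot a_s}{a_s+\beta|y_s|^2}.$$
The last sum is $O(\|\dot a\|_2)$-Lipschitz in $y$. Fact 2 and Cauchy–Schwarz yield $\|\dot Q\|_2\lesssim\|\dot K\|_2+\|\dot a\|_2$. Consequently,
$$\|W-W'\|_2\lesssim\|S-S'\|_2+\|a-a'\|_2.\tag{11}$$

The identity $T-T'=(I+\kappa\Sigma)^{-1}\Delta(I+\kappa\Sigma')^{-1}$ shows that $T=T'+\Delta+E$ with $\|E\|_2\le3\kappa\|\Delta\|_2$. Since $\|X\|_\infty\le1$, the right side of Eq. (11) is $O(\|X^\dagger\Delta X\|_2+\kappa\|\Delta\|_2)$. By Eq. (10),
$$D_\Sigma-D_{\Sigma'}=E+TX(W-W')X^\dagger T+TBT-T'BT'.$$
Expanding $TBT$ gives Eq. (8), and Eq. (9) follows. The last assertion follows from Eqs. (10) and (11), because $X$, $T$, $S$, and $a$ are $O(1)$-Lipschitz in $(V,\tau)$. ∎

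All intensities thus lie in $[1/2,2]$. Let $\mathbb Q$ be a stopped process that uses the same measurement rule and has intensity $1+p\langle v|\bar D^\omega|v\rangle$, where $\|\bar D^\omega\|_\infty\le9$. Fact 4 gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P_\Sigma)\le\mathbb E_{\mathbb Q}\int_0^{\tau_*}\!\!\int\langle v|D_\Sigma^\omega-\bar D^\omega|v\rangle^2\,d\nu\,d\tau.\tag{12}$$

**Lemma 5 (Early stopping is unlikely).** *Consider a stopped process with intensity in $[1/2,2]$. The conditional mean wait for the next arrival or stop is at most $2$, and all $N$ outcomes are recorded with probability at least $0.98$. The sum of $vv^\dagger$ over at most $d/N$ independent runs has expected norm $O(\log d)$. So does the sum over $d$ independent draws from an isotropic measure.*

*Proof.* The total rate is at least $1/2$, which gives the waiting bound. Hence $\mathbb E\tau_*\le2N$, and the time limit is reached with probability at most $0.01$.

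Set outcomes after the stop to zero. The next nonzero outcome has conditional density at most $4$ relative to $\nu$, so $\mathbb E[vv^\dagger\mid\text{past}]\preceq4I/d$. The Golden–Thompson inequality gives $\mathrm{Tr}\,e^{x(A+vv^\dagger)}\le\mathrm{Tr}[e^{xA}(I+(e^x-1)vv^\dagger)]$. For $x>0$ and a sum $A$ over $n$ steps, it follows that
$$\mathbb E\,\mathrm{Tr}\,e^{xA}\le d\exp(4ne^x/d).$$
Taking $n=N$ and $e^x=d^\eta$ gives $\Pr[\|A\|_\infty>\Lambda]\le e^4/d$. Taking $n\le d$ and $x=1$, with Jensen's inequality, gives the last two claims. ∎

**Lemma 6 (From estimation to testing).** *Let $O,O'$ be traceless and of norm at most one, with $\mathrm{Tr}(O^2)\ge d/400$ and $|\mathrm{Tr}(OO')|\le d/800$. If the protocol estimates $\mathrm{Tr}(O\rho^2)$ within $\varepsilon$ with probability $2/3$ for every $\rho$, then $\mathrm{TV}(\mathbb P_{I+\theta O},\mathbb P_{I+\theta O'})\ge1/4$.*

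*Proof.* For either covariance, Chebyshev's inequality gives $\|h\|_2^2=d+O(\sqrt d)$ and $h^\dagger Oh=\mathrm{Tr}(O\Sigma)+O(\sqrt d)$ with probability $0.99$. Since $\|R-p\,hh^\dagger/d\|_\infty\le1/d$, on this event
$$\mathrm{Tr}(O\rho^2)=p^2\,\mathrm{Tr}(O\Sigma)/d+O(d^{-1/2}).$$
The two values differ by at least $C_1\varepsilon/800-O(d^{-1/2})>2\varepsilon$. Consider the event that all $N$ outcomes are recorded and the estimate exceeds the midpoint. Its probability is at least $2/3-0.03$ under the first law and at most $1/3+0.01$ under the second. ∎

### 2. Random observables

Let $Y_1,\dots,Y_k$, with $k\le d$, be independent. Each is $1/(15\sqrt d)$ times a standard Gaussian element of the Euclidean space of traceless Hermitian matrices. For $x\in\mathbb R^k$, write $Y(x)=\sum_jx_jY_j$.

**Lemma 7 (Mixing).** *Fix at most $d$ unit vectors $x_i$. With probability $1-o(1)$ as $d\to\infty$, we have $\mathrm{Tr}\,Y(x_i)^2\ge d/400$ for all $i$ and $|\mathrm{Tr}(Y_jY_l)|\le d/800$ for $j\ne l$. Moreover, all projectors $P,P'$ of ranks $r,s$ satisfy*
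$$\sum_j\|P'Y_jP\|_2^2\le\tfrac13\big(r+s+krs/d\big).\tag{13}$$
*In particular, $\sum_j|\langle u|Y_j|v\rangle|^2\le1$ for unit vectors $u,v$, and $\|Y(x)\|_\infty\le\|x\|_2$.*

*Proof.* For a unit vector $x$, the variable $225\,d\,\mathrm{Tr}\,Y(x)^2$ is $\chi^2$ with $d^2-1$ degrees of freedom. Its concentration and polarization give the trace bounds.

For contractions $X\in\mathbb C^{d\times r}$ and $X'\in\mathbb C^{d\times s}$, let $F=15(\sum_j\|X'^\dagger Y_jX\|_2^2)^{1/2}$. This is $d^{-1/2}$-Lipschitz in the underlying Gaussians, and $\mathbb EF^2\le krs/d$. By Fact 2, $F\le\sqrt{krs/d}+4\sqrt{r+s}$ except with probability $e^{-8d(r+s)}$.

Operator-norm $1/4$-nets of the two sets of contractions give at most $9^{2d(r+s)}$ pairs. The supremum of $F$ is at most twice its maximum on these pairs. A union bound over the pairs and over $r,s$ gives $F^2\le68(r+s+krs/d)$ everywhere, which implies Eq. (13). The last claims follow from $r=s=1$. ∎

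### 3. Proof of Theorem 2

Take $\eta=1/3$, so that $\theta$ is a constant multiple of $\varepsilon$. Let $k$ be the largest power of four not exceeding $\min\{M,\sqrt M/\theta\}$. Choose $\min\{\lfloor M/k\rfloor,\lceil k/2\rceil\}$ bases from Fact 3, and list their vectors as $x_1,\dots,x_{M'}$. Since $k>\sqrt M/4$, we have $M/32\le M'\le M$. Fix matrices satisfying Lemma 7 and set $O_i=Y(x_i)$.

Write $\mathbb E_i$ for the average over $i$. Then $\mathbb E_i\,x_ix_i^T=I/k$. Traceless matrices that are diagonal in different unbiased bases are orthogonal. Bessel's inequality, applied to the traceless part of a real symmetric matrix $F$, therefore gives
$$\mathbb E_i(x_i^TFx_i)^2\le\frac{\mathrm{Tr}(F^2)}{M'}+\frac{(\mathrm{Tr}F)^2}{k^2}.\tag{14}$$

We use Eq. (12) with $\mathbb Q=\mathbb P_I$. Fix an admissible record and an isotropic $\nu$, and let $P$ be a rank-$N$ projector whose range contains the outcomes. Apply Eq. (8) with $\Sigma'=I$ and $\Delta=\theta O_i$. Here $T'=I/(1+\kappa)$, and $B=PBP$ does not depend on $i$. We bound the three kinds of terms separately.

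*Linear terms.* By Lemma 7 and Eq. (6),
$$\mathbb E_i\int|\langle v|O_iB|v\rangle|^2d\nu=\frac1k\int\sum_j|\langle v|Y_jB|v\rangle|^2d\nu\le\frac{\|B\|_2^2}{kd}\lesssim\frac N{kd}.$$

*Error term.* Equation (13) gives $\mathbb E_i\|PO_iP\|_2^2\le N/k+N^2/d$. Also $\kappa^2\|O_i\|_2^2\le4N^2/d$. Hence
$$\mathbb E_i\int\langle v|\mathcal E|v\rangle^2d\nu\lesssim\theta^2\Big(\frac N{kd}+\frac{N^2}{d^2}\Big).$$

*Quadratic term.* Define $(F_v)_{jl}=\mathrm{Re}\langle v|Y_jPY_l|v\rangle$ and $\Phi=\sum_jY_jPY_j$. Then
$$|\langle v|O_iBO_i|v\rangle|\le4x_i^TF_vx_i,\qquad0\preceq F_v\preceq I,\qquad\mathrm{Tr}F_v=\langle v|\Phi|v\rangle.$$
The eigenvalues $\mu_1\ge\mu_2\ge\cdots$ of $\Phi$ are at most $k$ and sum to at most $kN$. Apply Eq. (13) with $P'$ projecting onto the top $s$ eigenvectors. With $a=1+kN/d$, this gives $\mu_s\le a+\min\{k,N/s\}$. Thus $\mu_s^2\le2a\mu_s+4\min\{k,N/s\}^2$. Since $\sum_s\min\{k,N/s\}^2\le2kN$,
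$$\mathrm{Tr}(\Phi^2)\lesssim kN+k^2N^2/d.$$
We also have $\int\mathrm{Tr}(F_v^2)\,d\nu\le\mathrm{Tr}\Phi/d$ and $\int(\mathrm{Tr}F_v)^2d\nu\le\mathrm{Tr}(\Phi^2)/d$. Equation (14) now gives
$$\mathbb E_i\int\langle v|O_iBO_i|v\rangle^2d\nu\lesssim\frac{kN}{Md}+\frac N{kd}+\frac{N^2}{d^2}.$$

The linear and quadratic terms enter Eq. (12) with factors $O(\theta^2)$ and $O(\theta^4)$. Using $\mathbb E\tau_*\le2N$ and $\theta^2k^2\le M$, we conclude that
$$\mathbb E_i\,\mathrm{KL}(\mathbb P_I\|\mathbb P_{I+\theta O_i})\lesssim\frac{N^2}d\Big(\frac{\theta^2}k+\frac{\theta^4k}M\Big)+\frac{N^3}{d^2}\lesssim\frac{\theta^2N^2}{kd}+\frac{N^3}{d^2}.$$
Suppose that $N$ is a sufficiently small multiple of $\min\{\sqrt{dk}/\theta,\ d^{2/3}\}$. Pinsker's inequality then gives an $i$ with $\mathrm{TV}(\mathbb P_I,\mathbb P_{I+\theta O_i})<1/4$. This contradicts Lemma 6 with $O'=0$. Substituting the value of $k$ proves the theorem. ∎

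### 4. Proof of Theorem 3

Now take $k=M$ and $O_i=Y_i$. Let $[Y]$ be the Hilbert–Schmidt projection of $Y$ onto the Hermitian operator-norm unit ball. This map is 1-Lipschitz, and it fixes every $Y_i$ on the event of Lemma 7. Define
$$D^\omega(Y)=D^\omega_{I+\theta[Y]},\qquad\bar D^\omega=\mathbb E_YD^\omega(Y),\qquad J(\omega,\nu)=\sum_{i=1}^M\int\langle v|D^\omega(Y_i)-\bar D^\omega|v\rangle^2d\nu.$$
The next bound is uniform over records and measurements. It therefore applies to protocols that know the $Y_i$.

**Lemma 8 (Uniform information bound).** *Fix $N$. With probability $1-o(1)$ over the $Y_i$, the following holds for every $n\le d/N$, all admissible records $\omega_a=(V_a,\tau_a)$ with $a\le n$, and every isotropic $\nu$:*
$$\sum_{a=1}^nJ(\omega_a,\nu)\lesssim\theta^2\Big(\frac{nM}d+\zeta\log^2d\Big),\qquad\zeta=1+\Big\|\sum_aV_aV_a^\dagger\Big\|_\infty.$$

*Proof.* First fix the records and unit vectors $u_1,\dots,u_d$. Put $\zeta_u=\|\sum_lu_lu_l^\dagger\|_\infty\ge1$, and define $F\ge0$ by
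$$F^2=\sum_{i,a,l}\langle u_l|D^{\omega_a}(Y_i)-\bar D^{\omega_a}|u_l\rangle^2.$$
By Eq. (9), each summand is the square of a centered $O(\theta/\sqrt d)$-Lipschitz function of the underlying Gaussians. Hence $\mathbb EF^2\lesssim\theta^2nM$. For Hermitian $H$ and $\Delta$, we also have
$$\sum_l\langle u_l|H|u_l\rangle^2\le\zeta_u\|H\|_2^2,\qquad\sum_a\big(\|\Delta X_a\|_2^2+\kappa_a^2\|\Delta\|_2^2\big)\lesssim\zeta\|\Delta\|_2^2,$$
where the second bound uses $nN^2/d^2\le1$. Together with Eq. (9), these show that $F$ is $O(\theta\sqrt{\zeta\zeta_u/d})$-Lipschitz. For any fixed constant $C$, Fact 2 gives
$$F^2\lesssim\theta^2\big(nM+\zeta\zeta_u\,d\log d\big)\tag{15}$$
except with probability $e^{-Cd^2\log d}$.

There are $e^{O(d)}$ choices of $n$ and of the record lengths. For each choice, the records and the $u_l$ have $O(d^2)$ real parameters, all bounded by $200d$. They admit a $d^{-10}$-net of admissible points of size $e^{O(d^2\log d)}$. For large $C$, a union bound gives Eq. (15) on all these nets. By Lemma 4, moving to the nearest net point changes $F$, $\zeta$, and $\zeta_u$ by $o(1)$. Since $\theta^2d\ge1$, Eq. (15) holds everywhere with a larger constant.

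Finally, draw the $u_l$ independently from $\nu$. Then $\mathbb E_uF^2=d\sum_aJ(\omega_a,\nu)$, and $\mathbb E\zeta_u\lesssim\log d$ by Lemma 5. ∎

Fix observables satisfying Lemmas 7 and 8, and let $\mathbb Q$ be the process defined by $\bar D^\omega$. By Eq. (12),
$$\mathcal K:=\frac1M\sum_i\mathrm{KL}(\mathbb Q\|\mathbb P_{I+\theta O_i})\le\frac1M\,\mathbb E_{\mathbb Q}\int_0^{\tau_*}J(\omega,\nu)\,d\tau.$$
A successful protocol must have $\mathcal K>10^{-3}$. Otherwise two distinct indices have relative entropy at most $2\cdot10^{-3}$ each. Pinsker's inequality and the triangle inequality then contradict Lemma 6.

*Adaptive protocols.* Use Lemma 8 with $n=1$. Since $\zeta\le1+\Lambda\lesssim\log d$ and $\mathbb E\tau_*\le2N$,
$$\mathcal K\lesssim\frac{\theta^2N\log^3d}M.\tag{16}$$

*Non-adaptive protocols.* Condition on the seed, so that the measurements $\nu_1,\dots,\nu_N$ are fixed. For $0\le t<N$, set $J_t=\sup_{\tau\le200N}J((V,\tau),\nu_{t+1})$ if the process is still running just after $t$ arrivals, with outcomes $V$. Otherwise set $J_t=0$. The waiting bound in Lemma 5 gives $\mathcal K\le\frac2M\sum_t\mathbb E_{\mathbb Q}J_t$.

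Take $n=\lfloor d/N\rfloor$ independent runs under $\mathbb Q$ with this seed. They all use the same measurement $\nu_{t+1}$, which is where non-adaptivity enters. Apply Lemma 8 to the runs that are still running after $t$ arrivals. Lemma 5 gives $\mathbb E\zeta\lesssim\log d$, so $n\,\mathbb EJ_t\lesssim\theta^2(nM/d+\log^3d)$. Therefore
$$\mathcal K\lesssim\theta^2\Big(\frac Nd+\frac{N^2\log^3d}{Md}\Big).\tag{17}$$

Finally, $\theta\le1/2$ and $\theta\lesssim\varepsilon\log^2d$. By Eq. (16), an adaptive protocol fails when $N$ is a sufficiently small multiple of $\min\{M/(\varepsilon^2\log^7d),\ d^{1-\eta}\}$. By Eq. (17), a non-adaptive protocol fails when $N$ is a sufficiently small multiple of $\min\{\sqrt{dM}/(\varepsilon\log^{7/2}d),\ d^{1-\eta}\}$. This proves both bounds. ∎
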